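# Local Trend Detection with Frequent Change Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** How large must a smooth trend be before it can be told apart from jumps of unknown positions and sizes? We assume only that the change points are at least a known distance $\Delta\ge 12$ apart. Let the $n$ errors be independent $N(0,\sigma^2)$, and let $K=n/\Delta$ be sufficiently large. For Fourier trends with at most $K^{2/3}$ harmonics, the minimax detection boundary is of order $\sigma K^{4/3}/\sqrt n$, and the exponent $2/3$ cannot be raised. The boundary is attained by a linear-time sign test that estimates no change point. A fixed nonconstant $C^2$ trend is consistently detectable if and only if $\Delta/n^{5/8}\to\infty$. For $d$ independent sequences with common change points, known variance and a fixed number of harmonics, the boundary is of order $\sigma(K^{4/3}+K^{5/4}d^{1/4})/\sqrt n$ for every $d$.

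*Key words and phrases:* Change points, Detection boundary, Genomic waves, Minimax testing, Minimum spacing, Sign test.

## 1. Introduction

Long sequences often change both abruptly and gradually. In DNA copy number data, gains and losses produce jumps, while genomic waves add a smooth artefact (Marioni et al., 2007). Jia, Zhang and Tang (to appear) model such data as a step function plus a Fourier series. To decide whether the wave is present, they fit the steps and apply an adaptive Neyman test to the residuals.

That test depends on finding the jumps. Its null theory assumes a lower bound on their sizes. In their Table 1, its size at nominal level 0.05 is 0.788 when the first-stage fit tends to miss a change point. Since a staircase of small steps resembles a trend, some of this difficulty must be intrinsic. We ask how much: if we know only that the change points are $\Delta$ apart, what is the smallest wave that any valid test can detect?

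Write $K=n/\Delta$. For Gaussian errors, $\Delta\ge12$ and large $K$, we obtain the following results.

(i) For any nonconstant $C^2$ shape, the critical amplitude is of order $\sigma K^{4/3}/\sqrt n$. It would be $\sigma K/\sqrt n$ with known positions, so not knowing them costs a power of $K$.

(ii) The rate is attained by multiplying the signs of two or three neighbouring contrasts. The level of this test is guaranteed in finite samples for all continuous i.i.d. errors and all jump sizes.

(iii) One test attains the same rate over all Fourier trends with up to $K^{2/3}$ harmonics. No test does so for $K^{2/3+\epsilon}$ harmonics, for any fixed $\epsilon>0$.

(iv) For $d$ sequences with common change points, known variance and a fixed number of harmonics, we find the boundary for every $d$. This covers the case of fixed $n$ and large $d$ raised by Jia, Zhang and Tang.

Section 2 sets out the model and related work, Section 3 gives the tests and theorems, and Section 4 discusses what remains open. Proofs are in the Supplementary Material below. The paper is theoretical and contains no numerical study.

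## 2. Review of existing works

Consider the partially linear model

$$y_j=f(j/n)+g_j+\varepsilon_j,\qquad j=1,\dots,n. \tag{2.1}$$

A change point is an index $\tau$ with $g_\tau\ne g_{\tau+1}$. Let $\mathcal G_\Delta$ be the set of vectors $g$ whose change points are at least $\Delta$ apart, where $\Delta\le n$ is a positive integer. The jump sizes are unrestricted. Let $\mathcal F_m$ be the span of $\cos 2\pi kx$ and $\sin2\pi kx$, $1\le k\le m$, with the $L^2[0,1]$ norm $\|\cdot\|$.

We test $H_0:f=0$, with $g\in\mathcal G_\Delta$ a nuisance parameter under both hypotheses. Fix $\alpha\in(0,1/2)$. A set of trends is *detectable* if some test has both error probabilities at most $\alpha$, uniformly over that set and over $\mathcal G_\Delta$. The detection boundary is

$$\rho_m^*=\inf\big\{\rho:\ \{f\in\mathcal F_m:\|f\|\ge\rho\}\text{ is detectable}\big\}. \tag{2.2}$$

Without jumps, the boundary is of order $\sigma m^{1/4}/\sqrt n$ (Ingster and Suslina, 2003), and the test of Fan and Huang (2001) adapts to $m$. Jia, Zhang and Tang derive the null limit of that test after a Lasso fit. Müller and Stadtmüller (1999) and Wu and Zhou (2019) study the reverse problem of testing for jumps under a smooth nuisance. Small jumps cannot be located (Wang, Yu and Rinaldo, 2020), so arguments based on recovering the change points do not cover $\mathcal G_\Delta$.

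The closest formulations are those of Hao, Niu and Xiao (2023) and Liu et al. (2025). They use a minimum segment length to construct quadratic statistics whose expectations are free of $g$, in order to infer the variance and the autocorrelation. We follow their idea of using the spacing without estimating the positions. Our signs of differences descend from Cox and Stuart (1955). If the spacing is ignored, local differences resemble mean-shift contaminated data, for which only a logarithmic rate is available at a fixed contamination fraction (Kotekal and Gao, 2024).

Our lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999). The principle that two matched moments give a divergence of sixth order in the amplitude is familiar from multi-reference alignment (Bandeira, Niles-Weed and Rigollet, 2020). See Abraham et al. (2025) for Markov and hard-core versions of that model, and Balanov, Bendory and Edidin (2026) for general weak-signal models. To our knowledge, the order of (2.2) was not previously known for growing $K$, even when $m=1$.

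## 3. Proposed methods

We use two conditions.

**(C1)** The errors are i.i.d. $N(0,\sigma^2)$.

**(C2)** $\Delta\ge12$ and $K=n/\Delta\ge K_0$.

The positive constants $c,C,K_0$ depend only on $\alpha$, and on the shape $f_0$ or the number $m$ when these are said to be fixed.

### 3.1 Trend detection for a single sequence

Let $h=\lfloor\Delta/12\rfloor$. Cut the data into consecutive *cells* of $4h$ observations, and group the cells into $N=\lfloor n/(12h)\rfloor$ consecutive *triples*, discarding any remainder. Then $K/2\le N\le2K$. If cell $k$ of triple $t$ starts at index $s+1$, put

$$Z_{tk}=\frac1{\sqrt{2h}}\sum_{i=1}^h(y_{s+2h+2i}-y_{s+2i}),\qquad S_{tk}=\operatorname{sgn}Z_{tk},$$

with $\operatorname{sgn}0=1$. These contrasts use the even-indexed observations. Lowering every index by one gives contrasts from the odd-indexed observations, which we mark with a prime.

Call a cell *clean* if $g$ is constant on it. A triple has at most $\Delta$ observations, so at least two of its cells are clean. Hence each of

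$$P_{t1}=S_{t2}S_{t3},\quad P_{t2}=S_{t1}S_{t3},\quad P_{t3}=S_{t1}S_{t2},\quad P_{t0}=S_{t1}S_{t2}S_{t3}$$

has a factor from a clean cell. We reject $H_0$ when

$$T=\max_{0\le k\le3}\ \max_{r\le N}\Big|\sum_{t\le r}P_{tk}\Big|>\sqrt{2N\log(8/\alpha)}. \tag{3.3}$$

**Theorem 1.** *(a) If $\Delta\ge12$ and the errors are i.i.d. with a continuous distribution, then test (3.3) has level at most $\alpha$ for every $g\in\mathcal G_\Delta$.*

*(b) Fix a nonconstant $f_0\in C^2[0,1]$ and assume (C1)–(C2). If $f=\rho f_0$ with $\rho\ge C\sigma K^{4/3}/\sqrt n$, then the power is at least $1-\alpha$ for every $g\in\mathcal G_\Delta$.*

The next theorem shows that no test improves on this order, for any shape.

**Theorem 2.** *Assume (C1), and let $f$ have Lipschitz constant $M\le c\sigma K^{3/2}/\sqrt n$. There is a random $G\in\mathcal G_\Delta$ such that the law $\mathrm P_0$ of the data under $(0,G)$ and their law $\mathrm P_1$ under $(f,-G)$ satisfy*

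$$\mathrm{KL}(\mathrm P_0\,\|\,\mathrm P_1)\le C\Big(\frac{M\sqrt n}{\sigma K^{4/3}}\Big)^6.$$

*In particular, $\{f\}$ is not detectable if $M\le c\sigma K^{4/3}/\sqrt n$.*

The vector $G$ is a random staircase with mean $f/2$. Writing $G=f/2+X$, the signal is $f/2+X$ under the null and $f/2-X$ under the alternative. The two differ only in the direction of the teeth of the sawtooth $X$. Every linear or quadratic statistic has the same expectation under both, which is why (3.3) includes a triple product.

**Corollary 1.** *Assume (C1), and fix $\sigma$ and a nonconstant $f\in C^2[0,1]$. Tests whose two error probabilities tend to zero uniformly over $\mathcal G_{\Delta_n}$ exist if and only if $\Delta_n/n^{5/8}\to\infty$.*

Two easier problems show where the loss arises.

**Proposition 1.** *In the setting of Theorem 1(b), the smallest detectable amplitude $\rho$ is of order*

*(a) $\sigma K/\sqrt n$, if the test is given a $\Delta$-separated set containing the change points, in the worst case over this set;*

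*(b) $\sigma K^{5/4}/\sqrt n$, if the null is unchanged but $g=0$ under the alternative.*

We now let the number of harmonics grow. Given an upper bound $\bar m$ on it, put $b=\lceil\kappa K/\bar m\rceil$, where $\kappa\le10^{-4}$ is a small constant chosen in the proof. Split the triples into $J$ consecutive *bins* of sizes $b_j\in[b,2b]$. Let $W_{jk}(r)$ be the sum of $P_{tk}$ over the first $r$ triples of bin $j$. If $t$ is the $r$th triple of bin $j$, give it weight $\omega_t=(b_j+1-r)/b_j$.

We estimate the direction of the trend in each bin from the odd observations, by $\hat s_j=\operatorname{sgn}\sum_{t\in\text{bin }j}\omega_tS'_{t1}$, and define

$$T_1=\max_{j,k,r}|W_{jk}(r)|,\qquad T_2=\frac1b\sum_{j=1}^J\sum_{k=1}^3\sum_{r=1}^{b_j}\{W_{jk}(r)^2+W'_{jk}(r)^2-2r\},$$

$$T_3=\sum_{j=1}^J\hat s_j\sum_{t\in\text{bin }j}\omega_tP_{t0}.$$

For a large constant $C_0$, we reject when

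$$T_1>\sqrt{4b\log(24J/\alpha)}\quad\text{or}\quad T_2>C_0b\sqrt J\quad\text{or}\quad|T_3|>\sqrt{2N\log(6/\alpha)}. \tag{3.4}$$

Like (3.3), this takes $O(n)$ operations and does not use $\sigma$.

**Theorem 3.** *Assume (C1)–(C2).*

*(a) Uniformly over $1\le m\le K^{2/3}$,*

$$c\,\sigma K^{4/3}/\sqrt n\le\rho_m^*\le C\sigma K^{4/3}/\sqrt n .$$

*The upper bound is attained by (3.4) with $\bar m=K^{2/3}$. This test keeps its level for all continuous i.i.d. errors.*

*(b) For $1\le m\le K$, we have $\rho_m^*\ge c\,\sigma K^{5/4}(m/\log K)^{1/8}/\sqrt n$.*

Thus the classical factor $m^{1/4}$ disappears up to $m=K^{2/3}$. By (b), the rate in (a) fails once $m/(K^{2/3}\log K)\to\infty$.

Inverting (3.3) also gives an optimal estimate of the wave.

**Corollary 2.** *Fix $m$, assume (C1)–(C2), and let $f\in\mathcal F_m$ and $g\in\mathcal G_\Delta$. Let $\mathcal C$ be the set of $f_1\in\mathcal F_m$ for which (3.3) accepts the data $y_j-f_1(j/n)$. Each of the events*

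$$f\in\mathcal C\qquad\text{and}\qquad\mathcal C\subseteq\{f_1:\|f_1-f\|\le C\sigma K^{4/3}/\sqrt n\}$$

*has probability at least $1-\alpha$. No estimator has error at most $c\sigma K^{4/3}/\sqrt n$ with probability $1-\alpha$ for all $(f,g)$.*

### 3.2 Trend detection for array-based data

Now let $y_j,g_j\in\mathbb R^d$ in (2.1), with i.i.d. $N(0,\sigma^2I_d)$ errors. The spacing condition applies to the common change points, that is, the indices at which any coordinate of $g$ changes. Define $\rho^*_{m,d}$ as in (2.2), with $f\in\mathcal F_m^d$ and $\|f\|^2=\sum_{i=1}^d\|f_i\|^2$.

Form bins with $\bar m=m$. Below, $v$ and $w$ range over unit vectors. We reject if any of three steps rejects.

*Step 1.* For a set $A$ of cells, let $Z_A$ be the matrix with rows $Z_{tk}^T$, $(t,k)\in A$. Reject if $\|Z_A\|_{\rm op}>\sigma(\sqrt d+3\sqrt N)$ for every $A$ consisting of two cells from each triple. Spectral checks of this kind are common in robust estimation (Diakonikolas et al., 2016).

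*Step 2.* Reject if

$$\sup_{v,w}\ \max_{k\ne l}\ \max_{r\le N}\Big|\sum_{t\le r}\operatorname{sgn}(v^TZ'_{tk})\operatorname{sgn}(w^TZ'_{tl})\Big|>C_0\sqrt{dN}.$$

*Step 3.* For each bin $j$, let $\hat v_j$ maximize $\sum_{t\in\text{bin }j}\operatorname{sgn}(v^TZ'_{t1})$. Apply (3.3) at level $\alpha/(3J)$ to the whole sequence projected on $\hat v_j$. Reject if any of these $J$ tests rejects.

**Theorem 4.** *Fix $m$, assume (C2), and let the errors be i.i.d. $N(0,\sigma^2I_d)$ with $\sigma$ known. For every $d\ge1$,*

$$c\,\frac{\sigma}{\sqrt n}\big(K^{4/3}+K^{5/4}d^{1/4}\big)\le\rho^*_{m,d}\le C\frac{\sigma}{\sqrt n}\big(K^{4/3}+K^{5/4}d^{1/4}\big).$$

*The upper bound is attained by Steps 1–3. None of $c,C,K_0$ depends on $d$.*

A wave spread in an unknown way over as many as $K^{1/3}$ sequences is therefore as easy to detect, in order of magnitude, as a wave of the same total energy in one sequence.

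## 4. Discussion

Minimum spacing alone permits valid tests for a trend, with no condition on the jump sizes. Several questions remain.

First, we have no upper bound matching Theorem 3(b) for $m$ well above $K^{2/3}$, and Theorem 4 keeps $m$ fixed. The joint dependence on $m$ and $d$ is open.

Second, our tests require a lower bound $\Delta$ on the spacing, and the rates are worst-case over $\mathcal G_\Delta$. Better rates may hold when the number of jumps is known to be much smaller than $n/\Delta$.

Finally, the constants have not been optimized. Steps 1–3 involve combinatorial searches, and we do not claim an efficient algorithm for large $d$.

## Supplementary Material

We take $\sigma=1$ throughout.

### S1. Preliminaries

The trend contributes $\theta_{tk}=\theta(s/n)$ to $\mathrm EZ_{tk}$ and $\theta'_{tk}=\theta((s-1)/n)$ to $\mathrm EZ'_{tk}$, where

$$\theta(x)=\frac{\sqrt2\,h^{3/2}}n\int\dot f(x+z)\,\nu(dz).$$

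Here a dot denotes a derivative, and $\nu$ is a probability measure on $[0,4h/n]\subseteq[0,1/(3K)]$.

Let $f\in\mathcal F_m^d$ with $m\le K/2$. Then $\theta\in\mathcal F_m^d$, and the Fourier coefficients of $\nu$ up to order $m$ have modulus at least $\cos(\pi/3)=1/2$. So $\tilde f=\int f(\cdot+z)\nu(dz)$ satisfies $\|\tilde f\|\ge\|f\|/2$. Since $\tilde f$ has mean zero, its norm is at most its total variation. Hence

$$\int_0^1|\theta|\ge c\sqrt n\,K^{-3/2}\|f\|. \tag{S.1}$$

The bins correspond to intervals $I_j$ that partition the period $[-1/n,1-1/n]$, with $I_j$ containing the arguments of all $\theta_{tk}$ and $\theta'_{tk}$ in bin $j$. Their lengths satisfy $12hb/n\le|I_j|\le3b/K\le6\kappa/\bar m$. Bernstein's inequality states that $\|\dot\theta\|_{L^p}\le2\pi m\|\theta\|_{L^p}$ for $1\le p\le\infty$ (Zygmund, 1959, Chapter X). For $p=\infty$ it extends to vector-valued $\theta$ by projection, and gives

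$$|I_j|\max|\dot\theta|\le12\pi\kappa\max|\theta|\le\max|\theta|/100. \tag{S.2}$$

For $d=1$, put $\psi=2\Phi-1$, $a_{tk}=\psi(\theta_{tk})$, $\mu_{tk}=\mathrm ES_{tk}$ and $p_{tk}=\mathrm EP_{tk}$.

**Lemma 1.** *In each triple, omitting the index $t$,*

$$a_1p_1+a_2p_2+a_3p_3-2p_0=a_1a_2a_3, \tag{S.3}$$

$$2\mu_1-a_1=\frac{p_2}{a_3}+\frac{p_3}{a_2}-\frac{a_1p_1}{a_2a_3}\qquad(a_2a_3\ne0). \tag{S.4}$$

*The same identities hold for the primed quantities.*

*Proof.* By independence, $p_0=\mu_1\mu_2\mu_3$, $p_1=\mu_2\mu_3$, and so on. We have $\mu_k=a_k$ for at least two values of $k$. Substitution verifies both identities in each of the three cases. ∎

**Lemma 2.** *Let $A\ge1$. Suppose that, on a run of $q$ consecutive triples, all $\theta_{tk}$ have the same sign and $u/A\le|\theta_{tk}|\le Au$. Suppose also that each sequence $t\mapsto\theta_{tk}$ has total variation at most $Au$ there. Then, for some $k\in\{0,1,2,3\}$, the sum of $p_{tk}$ over some initial part of the run has absolute value at least $c_A\,q\min(u,1)^3$.*

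*Proof.* Let $D$ be the largest such absolute value. Since $\dot\psi(x)\le C/|x|$, each sequence $t\mapsto a_{tk}$ has total variation at most $CA^2$. It is also bounded by one. Sum (S.3) over the run. By summation by parts, the left side is at most $C_AD$ in absolute value. The right side is at least $q\,\psi(u/A)^3$ in absolute value. ∎

A sum over part of a run is a difference of two sums appearing in $T$, and each of these has variance at most $N$. Chebyshev's inequality therefore gives the following consequence.

**(P)** If Lemma 2 applies with $q\ge cK$ and with $uK^{1/6}$ sufficiently large, then (3.3), at any fixed level, rejects with probability at least $1-\alpha/3$.

We also use a standard uniform deviation bound.

**(U)** Let $x_1,\dots,x_N$ be independent random vectors. Let $H$ range over products of at most three signs of linear forms, each involving at most $D$ specified coordinates. Then

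$$\mathrm E\sup_{H,r}\Big|\sum_{t\le r}\{H(x_t)-\mathrm EH(x_t)\}\Big|\le C\sqrt{DN}.$$

Indeed, the functions $1\{t\le r\}H(x)$ have uniform $L^2$ entropy at most $CD\log(C/\epsilon)$ by the VC bound. Symmetrization and Dudley's inequality then apply, and neither needs identical distributions (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6).

### S2. Proof of Theorem 1

Under $H_0$, a clean contrast is symmetric, has no atom at zero, and is independent of the other contrasts. So for each $k$, the variables $P_{1k},\dots,P_{Nk}$ are independent fair signs. Hoeffding's maximal inequality gives $\mathrm P(T>x)\le8e^{-x^2/(2N)}$, which proves (a).

For (b), choose an interval on which $\dot f_0$ is bounded away from zero. The triples inside it form a run of length at least $cK$. Lemma 2 applies there with $u=\rho\sqrt nK^{-3/2}$ and with $A$ depending only on $f_0$. Now use (P). ∎

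### S3. A random sawtooth, and proof of Theorem 2

**Lemma 3.** *Put $B=40\Delta$. Let $F$ be a sequence whose increments $F_{j+1}-F_j$ are bounded in absolute value by $\delta>0$ and vanish for $j$ outside $L$ consecutive blocks of $B$ indices. Put $\lambda=84B^{3/2}\delta$. There is a random sequence $G$, with $\Delta$-separated change points lying in these blocks, such that $X=G-F$ has the following properties.*

*(a) $\mathrm EX=0$, $X$ vanishes outside the blocks, and its Euclidean norm on each block is at most $\lambda$.*

*(b) If $\tilde X$ is an independent copy and $V=\langle X,\tilde X\rangle$, then $\mathrm Ee^{zV}\le e^{z^2L\lambda^4}$ for all real $z$.*

*(c) If $\lambda\le1$ and $\varepsilon$ is independent standard Gaussian noise, then $\mathrm{KL}(X+\varepsilon\,\|\,{-X}+\varepsilon)\le CL\lambda^6$.*

*Proof. Construction.* On $[0,1]$ define

$$\varphi=1_{(3/4,1]}-1_{(1/2,3/4]},\qquad\eta=1_{(1/4,1/2]}-1_{[0,1/4]}.$$

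Let $U_1,\dots,U_L$ be a Markov chain with uniform start and transition density $1+\varphi(u)\eta(u')$. Both functions integrate to zero and $\varphi\eta=0$. Integrating out any $U_i$ therefore deletes the factors containing it from the joint density. So the odd-indexed $U_i$ are i.i.d. uniform, as are the even-indexed ones. A transition from $(3/4,1]$ to $[0,1/4]$ is impossible.

Index block $i$ by $1,\dots,B$, and let $\delta_j$ be the increments of $F$ there. Put $w=41\delta$, $w_j=w+\delta_j$ and $W=\sum_jw_j$. Let $Q^+$ be the quantile function of the distribution $(w_j/W)$, and let $Q^-(u)=\lceil Bu\rceil$. The distribution function of $(w_j/W)$ is within $1/40$ of $j/B$. Hence

$$-B/40\le Q^\pm(u)-Bu\le B/40+1.$$

An independent fair coin assigns the two numbers $U_i/2$ and $(1+U_i)/2$ to $u^+$ and $u^-$. Each of $u^\pm$ is then uniform on $[0,1]$. Start $G$ at the same value as $F$. In block $i$, give it a jump $W$ at $Q^+(u^+)$ and a jump $-Bw$ at $Q^-(u^-)$.

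In units of $B$, the nominal positions $u^\pm$ are $1/2$ apart within a block. Across adjacent blocks they are at least $(1-U_i+U_{i+1})/2\ge1/8$ apart. The jumps are thus at least $B/8-B/20-1\ge\Delta$ apart.

*(a)* The expected increment of $G$ at $j$ is $w_j-w=\delta_j$, so $\mathrm EX=0$. The jumps in a block add up to $\sum_j\delta_j$, so $X$ returns to zero after each block. Its restriction $X^{(i)}$ to block $i$ therefore depends only on $U_i$ and the $i$th coin. Its entries are bounded by $84B\delta$.

*(b)* The terms $\langle X^{(i)},\tilde X^{(i)}\rangle$ are centred and bounded by $\lambda^2$, and those of equal parity are independent. Apply the Cauchy–Schwarz inequality to the two parities, and then Hoeffding's lemma.

*(c)* Write $X^{(i)}=\lambda\xi_i$. For $|s|\le1$, consider the observations $Y_i=s\xi_i+\varepsilon^{(i)}$. Put $\ell_s(y)=\exp(s\langle\xi_i,y\rangle-s^2|\xi_i|^2/2)$. Averaging over $U_i$ and its coin, with $y$ fixed, define

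$$A_s=\mathrm E\ell_s,\quad A_s^\eta=\mathrm E\eta(U_i)\ell_s,\quad A_s^\varphi=\mathrm E\varphi(U_i)\ell_s,\quad H_i=\mathrm Ee^{2|\langle\xi_i,y\rangle|}\ge1.$$

By Jensen's inequality, each fixed moment of $H_i$ is bounded by an absolute constant, both when $y$ is standard Gaussian and when $y=Y_i$.

Let $\pi_{i,s}=\mathrm E_s\{\varphi(U_{i-1})\mid Y_1,\dots,Y_{i-1}\}\in[-1,1]$, with $\pi_{1,s}=0$. Given the past, $U_i$ has density $1+\pi_{i,s}\eta$. Let $q_{i,s}$ be the conditional density of $Y_i$ relative to the standard Gaussian law. Using $\varphi\eta=0$,

$$q_{i,s}=A_s+\pi_{i,s}A^\eta_s,\qquad\pi_{i+1,s}=A^\varphi_s/q_{i,s}.$$

Jensen's inequality gives $1/q_{i,s}\le\mathrm E\{(1+\pi_{i,s}\eta(U_i))/\ell_s\}\le CH_i$.

The first three $s$-derivatives of $A_s,A_s^\eta,A_s^\varphi$ are bounded by $CH_i$. At $s=0$ we have $A_0=1$ and $A_0^\eta=A_0^\varphi=0$. Also $\partial_sA_s=0$ there, because $\mathrm E\xi_i=0$. For $*\in\{\eta,\varphi\}$, Taylor's theorem gives

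$$|A_\lambda-A_{-\lambda}|\le C\lambda^3H_i,\qquad|A^*_{\pm\lambda}|\le C\lambda H_i,\qquad|A^*_\lambda+A^*_{-\lambda}|\le C\lambda^2H_i,$$

and $|q_{i,\pm\lambda}-1|\le C\lambda H_i$. Hence $|\pi_{i+1,\pm\lambda}-A^\varphi_{\pm\lambda}|\le C\lambda^2H_i^3$, whatever the earlier observations. Evaluating both filters on the same data, we obtain

$$|\pi_{i+1,\pm\lambda}|\le C\lambda H_i^3,\qquad|\pi_{i+1,\lambda}+\pi_{i+1,-\lambda}|\le C\lambda^2H_i^3.$$

Now

$$q_{i,\lambda}-q_{i,-\lambda}=(A_\lambda-A_{-\lambda})+(\pi_{i,\lambda}+\pi_{i,-\lambda})A^\eta_\lambda-\pi_{i,-\lambda}(A^\eta_\lambda+A^\eta_{-\lambda}).$$

This is at most $C\lambda^3H_{i-1}^3H_i$ in absolute value, where $H_0=1$. The conditional KL divergence is at most the Gaussian integral of $(q_{i,\lambda}-q_{i,-\lambda})^2/q_{i,-\lambda}$, which is at most $C\lambda^6H_{i-1}^6$. Taking expectations and using the chain rule proves (c). ∎

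*Proof of Theorem 2.* Apply Lemma 3 to $F_j=f(j/n)/2$, continued as a constant beyond $n$. Discarding the extra observations can only reduce a divergence, here and below. We have $L\le2K$ and $\lambda\le CM\sqrt nK^{-3/2}\le1$. The data are $F+X+\varepsilon$ under $(0,G)$ and $F-X+\varepsilon$ under $(f,-G)$, so (c) gives the bound.

The two error probabilities of any test sum to at least $\max(1-\sqrt{\mathrm{KL}/2},\,e^{-\mathrm{KL}}/2)$ (Tsybakov, 2009, Theorem 2.2). This gives the last assertion. ∎

*Proof of Corollary 1.* If $\Delta_n/n^{5/8}\to\infty$, use Theorem 1 with spacing $\min(\Delta_n,\lfloor n^{2/3}\rfloor)$, and let $\alpha$ decrease to zero slowly. Otherwise $K\ge cn^{3/8}$ along a subsequence. Theorem 2 applies there with bounded KL, so the sum of the errors stays bounded away from zero. ∎

*Proof of Proposition 1.* Use the run and the value $u$ from S2.

(a) We can select a clean cell in every triple. The selected signs are fair under $H_0$. Under the alternative, their means on the run have one sign and size at least $c\min(u,1)$. Their sum detects $u\ge CK^{-1/2}$. Conversely, allow jumps at all multiples of $\Delta$. A step function then approximates $(f(j/n))_j$ to within $C\rho\sqrt n/K$ in Euclidean norm, which gives the lower bound.

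(b) If $g=0$, then $p_{t1}\ge c\min(u,1)^2$ on the run, so (3.3) detects $u\ge CK^{-1/4}$. Conversely, apply Lemma 3 to $F_j=f(j/n)$, so that $\lambda\le Cu$. The $\chi^2$ divergence of $G+\varepsilon$ from $F+\varepsilon$ is $\mathrm Ee^V-1\le e^{L\lambda^4}-1$. This is small when $u\le cK^{-1/4}$. ∎

### S4. Proof of Theorem 3

**Part (a).** The lower bound is Theorem 2 with $f=\sqrt2\rho\sin2\pi x$. We prove the upper bound.

*Level.* Define

$$E_j^2=\frac1b\sum_{k=1}^3\sum_{r=1}^{b_j}\big[\{\mathrm EW_{jk}(r)\}^2+\{\mathrm EW'_{jk}(r)\}^2\big],\qquad\mathcal E=\sum_jE_j^2.$$

A centred partial sum in a bin has second moment at most $2b$ and fourth moment at most $Cb^2$. By Minkowski's inequality, the contribution of bin $j$ to $T_2$ has standard deviation at most $C(b+\sqrt bE_j)$. The bins are independent, so

$$\operatorname{var}T_2\le C(Jb^2+b\mathcal E). \tag{S.5}$$

Under $H_0$, with any continuous i.i.d. errors, $\mathcal E=\mathrm ET_2=0$. Each part of (3.4) then has level at most $\alpha/3$. For $T_2$, use (S.5). For $T_1$, use Hoeffding's maximal inequality and a union bound. For $T_3$, use Hoeffding's inequality given the odd observations.

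*Preparation for the power bound.* Let $\|f\|\ge C_1K^{4/3}/\sqrt n$. Unnumbered constants below do not depend on $\kappa$ or $C_1$. Put

$$u_j=\max_{I_j}|\theta|,\qquad o_j^2=|I_j|\int_{I_j}\dot\theta^2,\qquad u^3=\frac1J\sum_ju_j^3.$$

By (S.1), $u\ge cC_1K^{-1/6}$. Hölder's inequality and Bernstein's inequality in $L^3$ give

$$\sum_jo_j^3\le\max_j|I_j|^2\int_0^1|\dot\theta|^3\le(12\pi\kappa)^3Ju^3. \tag{S.6}$$

In particular, $\sum_j(u_j^2+o_j^2)\le2Ju^2$. Call bin $j$ *regular* if $o_j<u_j/2$. The variation of $\theta$ on $I_j$ is at most $o_j$. So on a regular bin, $\theta$ has a constant sign $s_j$ and $|\theta|\ge u_j/2$.

*Case 1: $\max_ju_j>1$.* By (S.2), Lemma 2 applies to the bin attaining the maximum. So $|\mathrm EW_{jk}(r)|\ge cb$ for some $j,k,r$. Since $b\ge\kappa K^{1/3}$ and $J\le2K$, the statistic $T_1$ rejects with probability at least $1-\alpha$ for large $K_0$.

From now on, all $u_j\le1$.

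*Case 2: $\mathcal E\ge C_2bJu^2$.* Each product has a clean factor, so $|p_{tk}|,|p'_{tk}|\le u_j$ in bin $j$. We have $\mathrm EW_{jk}(r)^2-r=\{\mathrm EW_{jk}(r)\}^2-\sum p_{tk}^2$, where the sum is over the same $r$ triples. Therefore $\mathrm ET_2\ge\mathcal E-24bJu^2$.

Since $J\ge K^{2/3}$, we have $Ju^2\ge\sqrt J$ for large $C_1$. Choose $C_2$ large, depending only on $\alpha$. Then $\mathrm ET_2\ge\mathcal E/2\ge2C_0b\sqrt J$. By (S.5) and Chebyshev's inequality, $T_2$ fails to reject with probability at most $C/C_2\le\alpha$.

*Case 3: $\mathcal E<C_2bJu^2$.* Let $(z_t)$ be a sequence on bin $j$ with $|z_t|\le z$ and $\sum(z_{t+1}-z_t)^2\le z^2/b$. Continue $\omega_tz_t$ by zero just after the bin. Its squared increments then sum to at most $Cz^2/b$. Summation by parts and the Cauchy–Schwarz inequality give

$$\Big|\sum_{t\in\text{bin }j}\omega_tz_tp_{tk}\Big|\le CzE_j,\qquad k=1,2,3, \tag{S.7}$$

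and likewise for $p'_{tk}$. Within bin $j$, the squared increments of each of $\theta_{tk},\theta'_{tk},a_{tk},a'_{tk}$ sum to at most $o_j^2/b$.

On a regular bin, the coefficients in (S.4) satisfy the conditions for (S.7) with $z=C/u_j$. Adding the standard deviation to the bias,

$$\mathrm E\Big|\sum\omega_tS'_{t1}-\tfrac12\sum\omega_ta'_{t1}\Big|\le C(E_j/u_j+\sqrt b).$$

Since $s_j\sum\omega_ta'_{t1}\ge cbu_j$, Markov's inequality yields

$$bu_j^3\,\mathrm P(\hat s_j\ne s_j)\le C(u_jE_j+\sqrt b\,u_j^2). \tag{S.8}$$

Next multiply (S.3) by $\hat s_j\omega_t$ and sum. Using (S.7) with $z=u_j+o_j$,

$$-2\,\mathrm E(T_3\mid\text{odd observations})\ge cbJu^3-Cb\sum_{j\text{ irregular}}u_j^3-CR,$$

where

$$R=b\sum_{j\text{ regular}}u_j^3\,1\{\hat s_j\ne s_j\}+\sum_j(u_j+o_j)E_j.$$

By (S.6), the sum over irregular bins is at most $8(12\pi\kappa)^3Ju^3$. Fix $\kappa$ so small that this term removes at most half of $cbJu^3$. By (S.8) and the Cauchy–Schwarz inequality,

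$$\mathrm ER\le C\big(u\sqrt{J\mathcal E}+\sqrt bJu^2\big)\le C\,\frac{bJu^3}{u\sqrt b}.$$

Here $u\sqrt b\ge cC_1\sqrt\kappa$. For large $C_1$, Markov's inequality shows that, with probability at least $1-\alpha/2$, the conditional mean of $T_3$ has absolute value at least $cNu^3\ge cC_1^3\sqrt N$. The conditional variance is at most $N$. So $T_3$ rejects with probability at least $1-\alpha$ when $C_1$ is large. This proves (a).

**Part (b).** Put $\ell=\lceil2\log K\rceil$, and in this part let $J=\lfloor m/(9\ell)\rfloor$. If $J<K^{2/3}$, the claim follows from $\rho_m^*\ge\rho_1^*$. So assume $J\ge K^{2/3}$, and put $\rho=c_1K^{5/4}J^{1/8}/\sqrt n$ with $c_1$ small.

*The priors.* Let $\Psi$ be the distribution function of the sum of one uniform variable on $[1/4,1/2]$ and $\ell$ uniform variables on $[0,1/(4\ell)]$, all independent. Its density is at most 4 and is supported in $[1/4,3/4]$. Its characteristic function is bounded by $(8\ell/|z|)^\ell$. For $0\le j<J$, set

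$$f_j(x)=\frac\rho J\{\Psi(2Jx-j)-\Psi(2Jx-J-j)\}.$$

Divide $[0,1]$ into $2J$ equal intervals. The two ramps of $f_j$ lie in the middle halves of two of them, and have slope at most $8\rho$.

Apply Lemma 3 independently to each ramp. Since $K/J\ge18\log K$, the blocks covering a ramp stay at least $\Delta$ indices from the ends of its interval. We obtain staircases $G_j$ whose change points are jointly $\Delta$-separated. The vectors $X_j=G_j-f_j$ are independent and have disjoint supports. Each occupies $L\le CK/J$ blocks, with $\lambda\le Cc_1(J/K^2)^{1/8}$. As $J\ge K^{2/3}$, we have $L\lambda^2\le1$ for small $c_1$.

Let $\zeta_j$ be i.i.d., taking the values $2,-1,0$ with probabilities $1/6,1/3,1/2$. Then $\mathrm E\zeta_j=0$ and $\mathrm E\zeta_j^2=\mathrm E\zeta_j^3=1$. Under the null, take $g=\sum G_j$. Under the alternative, take

$$f=\sum_j(1-\zeta_j)f_j,\qquad g=\sum_j\zeta_jG_j.$$

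After subtracting $\sum f_j$, the two signals are $\sum X_j$ and $\sum\zeta_jX_j$.

*The divergence.* On the support of $X_j$, let $\mathcal L_0$ and $\mathcal L_1$ be the two mixture densities relative to pure noise. With $V=\langle X_j,\tilde X_j\rangle$, Gaussian integration gives

$$\mathrm E_{\rm noise}(\mathcal L_1-\mathcal L_0)^2=\sum_{k\ge1}(\mathrm E\zeta_j^k-1)^2\,\frac{\mathrm EV^k}{k!}.$$

The term $k=1$ vanishes because $\mathrm EV=0$, and the terms $k=2,3$ vanish by the choice of $\zeta_j$. Since $|V|\le L\lambda^2\le1$, the sum is at most $C\,\mathrm EV^4\le CL^2\lambda^8$, by Lemma 3(b).

As in Bandeira, Niles-Weed and Rigollet (2020), Jensen's inequality bounds the denominator of the $\chi^2$ divergence: $\mathcal L_0\ge e^{-L\lambda^2/2}\ge e^{-1/2}$. The $\chi^2$ divergence for all the data is therefore at most $\exp(CJL^2\lambda^8)-1\le\exp(Cc_1^8)-1$.

*Passing to $\mathcal F_m$.* For $k\ne0$, the $k$th Fourier coefficient of $f$ is at most $C\rho|k|^{-1}(3\ell J/|k|)^\ell$ in modulus. Move the constant term into $g$, and delete the frequencies above $m\ge9\ell J$. This changes the mean vector by at most $C\sqrt n\rho\,3^{-\ell}\le CK^{-1/2}$ in Euclidean norm. It changes the law of the data by at most that much in total variation.

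Finally,

$$\int_0^1f(x)\cos2\pi x\,dx=-\frac\rho{\pi J}\sum_j(1-\zeta_j)\int\sin\frac{\pi(j+z)}J\,d\Psi(z).$$

This has mean at most $-c\rho$ and variance at most $C\rho^2/J$. So the truncated trend has norm at least $c\rho$, except with probability $C/J$. Condition on this event. For small $c_1$ and large $K_0$, the two mixtures are at total variation distance less than $1-2\alpha$, which proves (b). ∎

### S5. Proof of Corollary 2

Coverage is Theorem 1(a). The contrasts of $y-f_1$ are affine in the $2m$ coefficients of $f_1$. By (U) with $D=2m+1$, with probability at least $1-\alpha$, all partial sums in (3.3) are within $C\sqrt N$ of their means, simultaneously for all $f_1$.

Suppose $\|f-f_1\|\ge C_1K^{4/3}/\sqrt n$. Form bins with $\bar m=m$, and let $\theta$ correspond to $f-f_1$. By (S.1) and (S.2), Lemma 2 applies to the bin where $|\theta|$ is largest, with $q\ge cK$ and $u\ge cC_1K^{-1/6}$. For large $C_1$ and $K_0$, such an $f_1$ is rejected on the event above.

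An estimator with error below $\rho/2$ would distinguish $f=0$ from $\|f\|\ge\rho$. The last claim therefore follows from Theorem 3(a). ∎

### S6. Proof of Theorem 4

*Lower bound.* Using only the first sequence gives the term $K^{4/3}$. For the other term, let $f_0=\sqrt2\sin2\pi x$, and apply Lemma 3 to $F_j=\rho f_0(j/n)$. Let $v$ be independent of $G$ and uniform on $\{\pm d^{-1/2}\}^d$. Compare $(f,g)=(0,0)$ with $(\rho f_0v,-Gv)$, under which the signal is $-X_jv$. By Lemma 3(b), and because $\langle v,\tilde v\rangle$ is sub-Gaussian with variance parameter $1/d$,

$$1+\chi^2=\mathrm Ee^{\langle v,\tilde v\rangle V}\le\mathrm Ee^{L\lambda^4\langle v,\tilde v\rangle^2}\le(1-2L\lambda^4/d)^{-1/2}.$$

Here $L\le2K$ and $\lambda\le C\rho\sqrt nK^{-3/2}$. So $\chi^2$ is small when $\rho\le cK^{5/4}d^{1/4}/\sqrt n$.

*Level.* Under $H_0$, some admissible $A$ consists of clean cells. A $2N\times d$ standard Gaussian matrix has norm above $\sqrt d+\sqrt{2N}+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). So Step 1 has level at most $e^{-N}\le\alpha/3$.

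Let $\Omega$ be the event that all sums in Step 2, and all sums $\sum_{t\le r}\operatorname{sgn}(v^TZ'_{t1})$, are within $C_0\sqrt{dN}$ of their means. By (U), $\mathrm P(\Omega)\ge1-\alpha/3$ for large $C_0$, whatever $f$ and $g$ are. The means in Step 2 vanish under $H_0$, so that step has level at most $\alpha/3$. So does Step 3, by conditioning on the odd observations.

*Power.* Let $u=\max|\theta|$. By (S.1), we may assume

$$u\ge C_1\{K^{-1/6}+(d/K)^{1/4}\},$$

with $C_1$ as large as needed. Write the maximizing value of $\theta$ as $ue$, with $|e|=1$. Let $j$ be the bin where it is attained. Then $b_j\ge cK$. By (S.2), the variation of $\theta$ on $I_j$ is at most $u/100$, and so $|\theta-ue|\le u/100$ there.

Every admissible $A$ contains a clean cell from each triple of bin $j$. There are at most $3^N$ ways to select one such cell per triple. For each selection, $\bar Z=b_j^{-1/2}\sum Z_{tk}$ is $N(\beta,I_d)$ with $|\beta|\ge0.99u\sqrt{b_j}$. Moreover, $\|Z_A\|_{\rm op}\ge|\bar Z|$ whenever $A$ contains the selection. Birgé (2001, Lemma 8.1) gives

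$$\mathrm P\Big\{|\bar Z|^2\le d+|\beta|^2-2\sqrt{(d+2|\beta|^2)x}\Big\}\le e^{-x}.$$

Take $x=3N$ and a union bound. With probability at least $1-e^{-N}$,

$$\min_A\|Z_A\|_{\rm op}^2\ge d+cKu^2-C(\sqrt{dN}+N).$$

So Step 1 has the required power if $u^2\ge C_3(1+\sqrt{d/K})$, where $C_3$ does not depend on $C_1$. Taking $C_1^2\ge2C_3$, this settles the case $u^2\ge2C_3$.

Now let $u^2<2C_3$. Suppose that $\Omega$ holds and Step 2 accepts. Then the means of all sums in Step 2 are at most $2C_0\sqrt{dN}$ in absolute value. For the odd contrasts of a triple, write $\mu_k(v)=\mathrm E\operatorname{sgn}(v^TZ'_{tk})$ and $a_k(v)=\psi(v^T\theta'_{tk})$. Because the change points are common, cell 1 or cell 2 is clean in every direction. Hence

$$2\mu_1(v)-a_1(v)=\frac{2\mu_1(v)\mu_2(e)-a_1(v)\{2\mu_2(e)-a_2(e)\}}{a_2(e)}.$$

Express $2\mu_2(e)-a_2(e)$ by (S.4), with the indices permuted. The right side becomes a combination of four expected sign products of the kind used in Step 2.

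On bin $j$, we have $a_k(e)\ge cu$, while each $a_k(v)$ has size and total variation at most $u$. The four coefficients therefore have size and total variation at most $C/u$. Summation by parts, the event $\Omega$ and the bound $u^2<2C_3$ give

$$\sup_v\Big|\sum_{t\in\text{bin }j}\Big\{\operatorname{sgn}(v^TZ'_{t1})-\tfrac12\psi(v^T\theta'_{t1})\Big\}\Big|\le\frac{C\sqrt{dN}}u\le\frac{CKu}{C_1^2}.$$

The sum of $\psi(v^T\theta'_{t1})$ over the bin is at least $b_j\psi(0.99u)$ at $v=e$. It is at most $b_j\psi(0.51u)$ when $v^Te\le1/2$. The gap is at least $cKu$, so $\hat v_j^Te>1/2$ for large $C_1$.

Thus $\hat v_j^T\theta$ lies in $[0.49u,u]$ on $I_j$, with variation at most $u/100$. Given the odd observations, the even observations projected on $\hat v_j$ follow the single-sequence model. By (P), Step 3 rejects with conditional probability at least $1-\alpha/3$. The overall power is at least $1-\alpha$. ∎
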